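\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title[]{Noisy Kuramoto oscillators in dense networks\\ synchronize from every initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ identical Kuramoto oscillators on a graph of minimum degree at least $\mu(n-1)$, driven by independent white noises of fixed strength $T$. Without noise, the energy has no spurious local optima once $\mu$ exceeds $\mu_c=0.6929\dots$, but this gives no bound on the time needed to synchronize. We prove that $\mu_c$ separates logarithmic from exponential time. If $\mu>\mu_c$ and $T>0$ is small, then every such graph synchronizes from every initial state within time $(\log n)^{1+o(1)}$. The exponent $1$ is optimal. If $\mu<\mu_c$, the time can be exponential in $n$. For $\mu>3/4$ the upper bound holds at every noise strength for which a synchronized state exists.
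\end{abstract}
\maketitle

\section{Introduction}
Let $G$ be a simple graph on $n$ vertices with adjacency matrix $(a_{ij})$. We say that $G$ has \emph{connectivity at least $\mu$} if all degrees are at least $\mu(n-1)$. The critical connectivity $\mu_c$ is the infimum of those $\mu$ for which this forces every local maximum of
$$ f(\theta_1,\dots,\theta_n)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j)$$
to be global. Upper bounds were given by Taylor \cite{taylor} ($0.9395$), Ling, Xu \& Bandeira \cite{ling} ($0.7929$), Lu \& Steinerberger \cite{lu} ($0.7889$) and Kassabov, Strogatz \& Townsend \cite{kst} ($3/4$). Lepsveridze \& Zhang \cite{lz} went below $3/4$. Very recently, O'Keeffe \cite{ok1,ok2} and Huang \cite{huang} showed with computer assistance that $\mu_c=0.6929\dots$, and that above $\mu_c$ the gradient flow synchronizes from almost every initial state.

These results do not bound the time that synchronization takes. As noted in \cite{lu}, every point of $\{0,\pi\}^n$ is critical, so the flow can be delayed for arbitrarily long. Physical oscillators are noisy, and the standard model \cite{sakaguchi} is
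\begin{equation}\label{sde}
d\theta_i=-\frac1n\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\,dt+\sqrt{2T}\,dB_i,
\end{equation}
where the $B_i$ are independent Brownian motions and $T>0$ does not depend on $n$.
\begin{quote}
\textbf{Question.} How dense must a network be in order to synchronize quickly, no matter where it starts?
\end{quote}
A landscape without spurious maxima is not obviously enough. There are exponentially many saddles, and up to connectivity $3/4$ some of them have a semidefinite Hessian \cite{townsend,kst}. Moreover, at fixed $T$ a positive fraction of the oscillators is scattered over the whole circle. The system is then governed by a free energy, which could have traps that $f$ does not have.

Noise prevents exact alignment, so we first describe the synchronized state. Put $W=(a_{ij}+\delta_{ij})/n$ and $T_c(G)=\|W\|/2$, and let $\Psi=I_1/I_0$ be the ratio of modified Bessel functions. The self-consistency equations
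$$ r_i=\Psi\bigl((Wr)_i/T\bigr),\qquad 1\le i\le n,$$
have exactly one positive solution $r^*$ if $T<T_c(G)$, and none otherwise. If the connectivity is at least $2/3$, then $r_i^*\ge 1-3T$ for all $i$. Both facts are proved in \S 2.1.

\begin{definition}
A configuration is \emph{$\eta$-synchronized} if there is an angle $\phi$ such that
$$\Bigl|\frac1n\sum_{k}\bigl(e^{i\theta_k}-r_k^*e^{i\phi}\bigr)\Bigr|\le\eta\qquad\text{and}\qquad
\max_j\Bigl|\frac1n\sum_{k}a_{jk}\bigl(e^{i\theta_k}-r_k^*e^{i\phi}\bigr)\Bigr|\le\eta .$$
\end{definition}

\begin{theorem} Let $\theta(t)$ solve \eqref{sde}.
\begin{enumerate}
\item For every $\mu>\mu_c$ there is $T_0>0$ such that, for fixed $0<T<T_0$ and $\eta>0$,
$$\mathbb P\bigl(\theta(t)\text{ is $\eta$-synchronized}\bigr)\to1\qquad\text{as } n\to\infty,$$
uniformly over all graphs of connectivity at least $\mu$, all initial states and all times $t\ge(\log n)^{1+\eta}$.
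\item If $\mu>3/4$, the same holds for every fixed $T>0$ and $\eta>0$, uniformly over the graphs of connectivity at least $\mu$ with $T_c(G)\ge T+\eta$.
\item For every $\mu<\mu_c$ there are $\eta,T_0>0$ with the following property. For each $0<T<T_0$ there are $c>0$, arbitrarily large graphs of connectivity at least $\mu$, and initial states such that, with probability at least $1-e^{-cn}$, the system is not $\eta$-synchronized at any time $t\le e^{cn}$.
\end{enumerate}
\end{theorem}

On every graph some initial states need time $c\log n$ (see Step 5), so the exponent $1$ cannot be lowered. The proof of (1) uses only the definition of $\mu_c$ and the bound $\mu_c>2/3$. It does not depend on the computer-assisted evaluation of $\mu_c$.

Earlier work on the long-time behavior of \eqref{sde} mostly concerns the complete graph \cite{gpp,bgp,becker,banerjee}, graphs that resemble it \cite{coppini}, or noise strong enough to destroy synchrony \cite{kuehn,bbd}. The spectral gap of the complete graph was found by Becker \& Menegaki \cite{becker}. Even a gap of order one, however, would by itself give only a time of order $n$ from the worst initial state. We know of no earlier result that covers all initial states and all graphs of a given density below the critical noise strength.

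The proof has two halves. The first shows that every equilibrium of the free energy other than synchrony is strictly unstable. For weak noise this is done by rewiring a stable equilibrium into a spurious local maximum of $f$ on another graph of almost the same density. The second half shows that the system cannot rest near an unstable state for longer than $C\log n$, and that its total macroscopic motion is $(\log n)^{o(1)}$. We do not know whether (2) extends to all $\mu>\mu_c$, or whether $(\log n)^{1+o(1)}$ can be replaced by $C\log n$.

\section{Proof}
\subsection{Ingredients.}
Write $\sigma(\theta)=(\cos\theta,\sin\theta)$ and $\tau=\sigma'$. From now on $a_{ii}=1$, which does not change the dynamics. With $\sigma_j=\sigma(\theta_j)$ and the \emph{local fields} $h=W\sigma$, equation \eqref{sde} reads
$$d\theta_j=h_j\cdot\tau(\theta_j)\,dt+\sqrt{2T}\,dB_j .$$
Constants $c,C>0$ may depend on $\mu,T,\eta$, but never on $n$ or on the graph.\\

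\textit{Kernels.} A kernel is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It has connectivity at least $\mu$ if $\int W(x,y)\,dy\ge\mu$ almost everywhere. We regard graphs as step kernels and vectors as step functions. Thus $\int u=\frac1n\sum u_j$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always refer to $L^2[0,1]$. We have $\|Wu\|_\infty\le\int|u|\le\|u\|$, and $W$ has Hilbert--Schmidt norm at most $1$. Put $N=1-W$ and $\nu=1-\mu$. Then
\begin{equation}\label{conn}
\frac12\iint W(x,y)|u_x-u_y|^2\ge(1-2\nu)\Bigl\|u-\int u\Bigr\|^2,
\end{equation}
so kernels with $\mu>1/2$ are connected. We call a kernel \emph{admissible} if it has connectivity at least $\mu$ and $\|W\|\ge2T+2\eta$. In part (1) the second condition is automatic, because we may assume $T_0\le1/4$ and $\eta\le1/12$.\\

\textit{One oscillator.} Densities on the circle are taken with respect to the uniform probability measure, and $p[g]$ denotes the integral of $g$ against $p$. For $H\in\mathbb R^2$ let $\rho_H$ be the density proportional to $e^{H\cdot\sigma/T}$. Its mean is
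$$M(H)=\rho_H[\sigma]=\Psi(|H|/T)\,H/|H|.$$
The function $\Psi(s)/s=\sum_k 2/(s^2+j_k^2)$, where the $j_k$ are the positive zeros of $J_0$, decreases strictly from $1/2$. Hence $H=\lambda(r)M(H)$ with $r=|M(H)|$, for a strictly increasing function $\lambda:[0,1)\to[2T,\infty)$. The matrix $DM(H)=\operatorname{Cov}_{\rho_H}(\sigma)/T$ has the eigenvalue $1/\lambda$ orthogonally to $H$ and the eigenvalue $\Psi'/T\le1/\lambda$ along $H$. So $M$ is $(2T)^{-1}$-Lipschitz, and taking the trace gives
\begin{equation}\label{amp}
\lambda(r)(1-r^2)\le2T .
\end{equation}

Let $L_H=T\partial^2+(H\cdot\tau)\partial$. We use three standard facts about diffusions on the circle, all uniform over fields of length at most $1$. First, $\rho_H$ satisfies a logarithmic Sobolev inequality. Second, $\|(e^{tL_H}g)'\|_{C^1}\le Ce^{-ct}\|g'\|_{C^1}$. Third, solutions of $\partial_tp=L_{H(t)}^*p$ and $\partial_t\tilde p=L^*_{\tilde H(t)}\tilde p$ satisfy
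\begin{equation}\label{forget}
\|p(t)-\tilde p(t)\|_{TV}\le Ce^{-ct}\|p(0)-\tilde p(0)\|_{TV}+C\sup_{s\le t}|H(s)-\tilde H(s)|,
\end{equation}
by Doeblin's condition and Girsanov's formula on unit time intervals.\\

\textit{Free energy.} Let $\Gamma(r^2)$ be the least value of $T\,p[\log p]$ among densities whose mean has length $r$. It is attained at a density $\rho_H$, and $\Gamma'(r^2)=\lambda(r)/2$. In particular, $\Gamma$ is strictly convex. For $z$ with values in the unit disk, set
$$F(z)=\int\Gamma(|z|^2)-\frac12\langle z,Wz\rangle,\qquad
\cG(z)=\frac12\langle z,Wz\rangle-T\int\log I_0(|Wz|/T).$$
An \emph{equilibrium} is a solution of $z=M(Wz)$, or equivalently of $Wz=\lambda(|z|)z$. At an equilibrium we have $F=\cG$, and $\lambda\le1+2T$ by \eqref{amp}. We call an equilibrium \emph{stable} if the Hessian of $F$, which is the form
$$Q_H(u)=\int u\cdot DM(H)^{-1}u-\langle u,Wu\rangle$$
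with $H=Wz$, is positive semidefinite. For an admissible kernel, $z=0$ is not stable. The next statement follows from a well-known convexity argument (compare \cite{brezis}).

\begin{proposition}\label{p1}
Let $W$ be admissible with $\mu>1/2$, and let $r\ge0$ be a nonzero solution of $Wr=\lambda(r)r$. Then $r\ge c$, and $re$ minimizes $F$ for every unit vector $e$. Moreover, $\min_e\|z-re\|\to0$ as $F(z)-\min F\to0$, uniformly in $W$.
\end{proposition}
\begin{proof}
The kernel of $W^2$ is at least $2\mu-1$, so $r\ge cW^2r\ge c\int r>0$. With $\lambda=\lambda(r)$,
$$\langle z,(\lambda-W)z\rangle=\frac12\iint W(x,y)\,r_xr_y\Bigl|\frac{z_x}{r_x}-\frac{z_y}{r_y}\Bigr|^2\ge0 .$$
Therefore $\sup\lambda\ge\|W\|\ge2T+2\eta$. This gives $c\le\sup r\le(2T)^{-1}\int r$, and hence $r\ge c$. Finally,
$$F(z)-F(re)=\frac12\langle z,(\lambda-W)z\rangle+\int\bigl[\Gamma(|z|^2)-\Gamma(r^2)-\Gamma'(r^2)(|z|^2-r^2)\bigr],$$
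and both terms are nonnegative. If the first is small, then $z/r$ is close to a constant by \eqref{conn}. If the second is small, then $|z|$ is close to $r$, since $r\le\Psi(1/T)<1$.
\end{proof}

For a graph with $T<T_c(G)$, the modulus of a minimizer of $F$ is again a minimizer and is not zero. So $r^*$ exists, and it is unique by Proposition \ref{p1}. Conversely, a nonzero equilibrium has $\langle z,Wz\rangle>2T\|z\|^2$, which forces $T<T_c(G)$. At the smallest coordinate of $r^*$ we have $\lambda\ge\mu$, so \eqref{amp} gives $r_i^*\ge1-2T/\mu$.

We also need to pass from a definite Hessian to an energy barrier in $L^2$.

\begin{proposition}\label{p2}
Let $W$ be a kernel and let $z=r\sigma\neq0$, where $0\le r\le1$ and $|\sigma|=1$. Suppose that $Wz=\lambda z$ on $\Omega=\{r>0\}$, for some function $\lambda$ bounded between two positive constants. Suppose also that
\begin{equation}\label{q}
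q(a)=\int\lambda a^2-\iint W(x,y)\,(\sigma_x\cdot\sigma_y)\,a_xa_y
\end{equation}
is positive for all $a\in L^2(\Omega)$ other than the multiples of $r$. For a field $s$ of unit vectors, let $E(s)=-\frac12\langle rs,W(rs)\rangle$, and let $d(s)$ be the $L^2$-distance from $rs$ to the set of rotations of $z$. Then for all small $\varepsilon>0$,
$$\inf\{E(s):\varepsilon\le d(s)\le2\varepsilon\}>E(\sigma).$$
\end{proposition}
\begin{proof}
Rotate $s$ so that $\zeta=rs-z$ has norm $d(s)$. The tangential component $a=\zeta\cdot\tau$ is then orthogonal to $r$. Since $W$ is compact, $q$ is coercive on $r^\perp$. From $-2\zeta\cdot z=|\zeta|^2$ we get $E(s)-E(\sigma)=\frac12\langle\zeta,(\lambda-W)\zeta\rangle$. The normal component $\zeta\cdot\sigma$ is at most $\min(|\zeta|,|\zeta|^2/r)$ in size, so its $L^1$-norm is $o(\|\zeta\|)$. Hence
$$2\bigl(E(s)-E(\sigma)\bigr)=q(a)+\int\lambda(\zeta\cdot\sigma)^2+o(\|\zeta\|^2).$$
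For small $\|\zeta\|$ this is at least a fixed positive multiple of $\|\zeta\|^2$.
\end{proof}

Finally, we quote two theorems.
\begin{itemize}
\item (Lov\'asz \& Szegedy \cite{lovasz}.) After measure-preserving relabelings, every sequence of kernels has a subsequence that converges to a kernel in cut norm, and hence in operator norm on $L^2$.
\item (Yomdin \cite{yomdin}.) Let $g$ be a real function on the unit ball of $\mathbb R^d$ with $\|g\|_{C^k}\le K$, and let $0<v\le1$. Then $g(\{|\nabla g|\le v\})$ can be covered by $C(d,k,K)\,v^{-d/k}$ intervals of length $v$.
\end{itemize}

\subsection{The Proof}
Steps 1--3 establish the following statement, in the settings of both (1) and (2).
\begin{equation}\label{static}
\text{\emph{Every stable equilibrium of an admissible kernel minimizes $F$.}}
\end{equation}
Step 4 makes it quantitative, Steps 5--7 treat the dynamics, and Step 8 proves (3).

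\begin{proof}
In Steps 1--3, $z=r\sigma(\theta)\neq0$ is a stable equilibrium, with $\theta$ arbitrary where $r=0$. We write $\lambda=\lambda(r)$, $c_{xy}=\cos(\theta_x-\theta_y)$ and $s_{xy}=\sin(\theta_x-\theta_y)$. The form \eqref{q} satisfies $q(a)=Q_{Wz}(a\tau)\ge0$. By Proposition \ref{p1}, it is enough to show that $\theta$ is constant on $\{r>0\}$.\\

\textbf{Step 1: Connectivity Above $3/4$.}
We use the Hessian test of \cite{ling} and combine it with the balance of torques, as is done for $T=0$ in \cite{lu,kst}. The new difficulty is that the amplitude $r$ varies. What saves the argument is that $\lambda$ and $r$ increase together.

Keeping $\lambda$ fixed, rescale and rotate $z$ so that $\|z\|=1$ and $\int z=(R,0)$ with $R\ge0$. Since $\nu<1/4$, we have $|Nz|\le1/2$. If $R>1/2$, then $\lambda z=(R,0)-Nz$ lies in the open right half-plane, so we may take $|\theta|<\pi/2$. Multiplying $\int W(x,y)r_ys_{xy}\,dy=0$ by $r_x\theta_x$ and integrating gives $\iint Wr_xr_y(\theta_x-\theta_y)s_{xy}=0$. Hence $\theta$ is constant.

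Now suppose that $R\le1/2$, and put $S=\int\sin^2\theta$. The inequality $q(\cos\theta)+q(\sin\theta)\ge0$ says that
\begin{equation}\label{trace}
\int\lambda+\iint Nc_{xy}^2\ge\iint c_{xy}^2=\frac12+\frac12\Bigl|\int e^{2i\theta}\Bigr|^2\ge\frac12+\frac{(1-2S)^2}2 .
\end{equation}
The equilibrium equation gives $R\sin\theta_x=\int N(x,y)r_ys_{xy}\,dy$. Two applications of the Cauchy--Schwarz inequality yield
$$\iint Ns_{xy}^2\ge R^2S\qquad\text{and}\qquad\iint Nr_y^2s_{xy}^2\ge4R^2S .$$
The first shows that $\iint Nc_{xy}^2\le\nu-R^2S$. Next, Chebyshev's integral inequality, the bound $|z_x+z_y|\ge r_y|s_{xy}|$ and the second estimate give
$$\int\lambda\le\int\lambda r^2=R^2-\langle z,Nz\rangle\le R^2+\nu-\frac12\iint N|z_x+z_y|^2\le R^2+\nu-2R^2S .$$
Since $2\nu<1/2$, inequality \eqref{trace} now implies $R^2(1-3S)>(1-2S)^2/2$. With $R^2\le1/4$ this gives $8S^2-5S+1<0$, which is impossible. This proves \eqref{static} for $\mu>3/4$ and every $T$.\\

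\textbf{Step 2: Weak Noise Leaves Few Outliers.}
Let $\mu>\mu_c>2/3$. In this step the constants do not depend on $T$. Call $x$ an \emph{outlier} if $\lambda_x\le\delta$, where $\delta=\sqrt T$ is small. We show that the outliers have measure at most $C\delta$.

Let $x$ be an outlier, and put $w=W(x,\cdot)$ and $d=\int w\ge\mu$. Then $|\int wz|\le\delta$, so \eqref{amp} gives
$$\int w\lambda\le2T+\langle wz,Wz\rangle\le2T+\delta+\nu d\le2\delta+\nu d .$$
Put $k^2=\int w_yc_{xy}^2\,dy$. The tangential field $u_y=w_y(\sigma_x\cdot\tau_y)\tau_y$ is within $k$ of $w\sigma_x$ in $L^2$. Stability therefore implies
$$2\delta+\nu d\ge\int\lambda|u|^2\ge\langle u,Wu\rangle\ge\langle w,Ww\rangle-2k\ge d^2-\nu d-2k .$$
Thus $2k\ge\mu(3\mu-2)-2\delta$. For small $T$ it follows that $k^2\ge4c_0$ at every outlier, where $c_0=c_0(\mu)\in(0,1)$.

Let $O$ be the set of outliers whose phase is within $c_0/2$ of a given angle $\phi$. Take $a=1_O$ and $a'=\cos(\theta-\phi)$. Then $q(a)\le\delta|O|$ and $q(a')\le3$. The associated bilinear form satisfies
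$$-q(a,a')=\int_O\Bigl(\int W(x,y)c_{xy}a'_y\,dy-\lambda_xa'_x\Bigr)dx\ge(4c_0-c_0-\delta)|O|\ge2c_0|O| .$$
Since $q(a,a')^2\le q(a)q(a')$, we get $|O|\le C\delta$. Boundedly many arcs cover the circle, so the claim follows.

By \eqref{amp}, we have $1-r^2\le2\delta$ away from the outliers. Hence $\bar r=\int r\ge1-C\sqrt T$. With respect to the probability measure $P=r\,dx/\bar r$, the kernel $W$ has connectivity at least $1-\nu/\bar r$. We choose $T_0$ so small that this exceeds $\mu_c$.\\

\textbf{Step 3: Returning to Zero Noise.}
Suppose that $\theta$ is not constant on $\Omega=\{r>0\}$. We will construct a graph that contradicts the definition of $\mu_c$. All integrals in this step are over $\Omega$, on which $W$ is connected by Step 2. The obstacle is that $q$ may have null vectors other than $r$.

If $q(rw)=0$, then $rw\tau$ is a null vector of the full semidefinite form $Q_{Wz}$, and so $W(rw\tau)=\lambda rw\tau$. Rotating by a right angle and using $Wz=\lambda z$, we obtain
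\begin{equation}\label{null}
\int W(x,y)(w_y-w_x)z_y\,dy=0\qquad\text{for almost every }x .
\end{equation}
At $T=0$ only one component of this vector identity would be available. The other comes from varying the amplitudes.

\textit{The phases do not form a rectangle.} Suppose they take exactly the four values $0,\alpha,\pi,\pi+\alpha$, with $0<\alpha\le\pi/2$. For bounded $w$ we have
$$q(rw)=\frac12\iint W r_xr_yc_{xy}(w_x-w_y)^2.$$
If $\alpha<\pi/2$, the indicator of $\{\theta\in\{0,\alpha\}\}$ makes this negative. If $\alpha=\pi/2$, the indicator of $\{\theta=0\}$ makes it nonpositive, and hence zero. Then \eqref{null}, applied outside $\{\theta=0\}$, says that no edge enters this set. Both cases are impossible.

\textit{Rewiring.} Call $(x,y,x')$ \emph{ordered} if $\theta_y-\theta_x=\alpha$ and $\theta_{x'}-\theta_y=\alpha'$ modulo $2\pi$, with $\alpha,\alpha'>0$ and $\alpha+\alpha'<\pi$. For such a triple,
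$$\sin(\alpha+\alpha')\,\sigma_y=\sin\alpha'\,\sigma_x+\sin\alpha\,\sigma_{x'}.$$
For a field $s$ of unit vectors define
\begin{align*}
E_1(s)&=\iiint_{\text{ordered}}W(x,x')(r_xr_yr_{x'})^2\,\bigl|\sin(\alpha+\alpha')\,s_y-\sin\alpha'\,s_x-\sin\alpha\,s_{x'}\bigr|^2\\
&\quad+\iint_{\sigma_x=\sigma_y}(r_xr_y)^2|s_x-s_y|^2+\iint_{\sigma_x=-\sigma_y}W(x,y)(r_xr_y)^2|s_x+s_y|^2 .
\end{align*}
Expanding the squares gives $E_1(s)=\text{const}-\frac12\langle rs,W_1(rs)\rangle$, where $W_1$ is symmetric and $|W_1(x,y)|\le Cr_xr_y$. Every negative contribution to $W_1$ at a pair carries the value of $W$ at that pair as a factor, so $W_1\ge-CW$.

Since $E_1\ge0=E_1(\sigma)$, we have $W_1z=\lambda_1z$ with $|\lambda_1|\le C$. The corresponding form $q_1$ is the second variation of $E_1$, so it is a sum of squares. If $q_1(rw)=0$, then, up to null sets, $w$ agrees
\begin{itemize}
\item on pairs with equal phases,
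\item on antipodal edges, and
\item on every edge whose open short arc contains a set of phases of positive measure.
\end{itemize}
The last point holds because $\tau_x$ and $\tau_{x'}$ are linearly independent for an ordered triple.

We claim that $q(rw)=q_1(rw)=0$ forces $w$ to be constant. Consider the distribution of the phases. On either side of $\theta_x$, the phases that are joined to $\theta_x$ by an open arc of measure zero form an interval, and this interval can carry mass only at its far endpoint. So almost every edge along which $w$ changes joins two consecutive atoms of the distribution, and $w$ is constant on each atom. Call an atom \emph{active} if such edges leave it with positive measure.

At an active atom, \eqref{null} has at most two terms, one for each neighboring atom. Both terms must then be nonzero. So the two neighbors are active, and they are antipodal to each other. Applying this to the neighbors as well shows that the phases form a rectangle, which we have excluded. Hence no atom is active, and $w$ is constant by connectedness.

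For small $\delta'>0$, the function $\widetilde W=(W+\delta'W_1)/(1+C\delta')$ is therefore a kernel that satisfies the hypotheses of Proposition \ref{p2}. Its connectivity with respect to $P$ is at least some $\mu'>\mu_c$.

\textit{Passing to a graph.} (For finite weighted graphs, compare Canale \cite{canale}.) Identify $(\Omega,P)$ with $[0,1]$. Average $\widetilde W$ over an $n\times n$ grid, and choose edges independently with the resulting probabilities. This gives graphs of connectivity at least $\mu'-o(1)$ that converge to $\widetilde W$ in operator norm. On these graphs, $-\bar r^2f/(2n^2)$ is uniformly within $o(1)$ of the energy $E$ of Proposition \ref{p2}.

Take $\varepsilon$ so small that constant fields have $d>2\varepsilon$, and maximize $f$ over the configurations with $d\le2\varepsilon$. Since $\sigma$ is an $L^2$-limit of such configurations, for large $n$ the maximizer has $d<\varepsilon$. It is a local maximum of $f$ that is not global, which contradicts $\mu'>\mu_c$. This completes the proof of \eqref{static}.\\

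\textbf{Step 4: Uniform Instability.}
We return to admissible graphs. Fix fields $H=(H_j)$ with $|H_j|\le1$, and write $\rho_j=\rho_{H_j}$. Consider $n$-tuples $\varphi=(\varphi_j)$ of functions on the circle, taken modulo constants, with the inner product $(\varphi,\psi)=\frac1n\sum\rho_j[\varphi_j'\psi_j']$. Define
$$(L\varphi)_j=L_{H_j}\varphi_j,\qquad(J\varphi)_j=\rho_j[\tau\varphi_j'],\qquad(\cL\varphi)_j=(L\varphi)_j+\sigma\cdot(WJ\varphi)_j .$$
Then $\|J\|\le1$ and $\cL=L+J^*WJ$. This operator is self-adjoint with discrete spectrum, and
$$(\cL\varphi,\varphi)=-\frac1{nT}\sum_j\rho_j\bigl[(L\varphi)_j^2\bigr]+\langle J\varphi,WJ\varphi\rangle .$$
Let $\omega(H)\le1$ be its largest eigenvalue. Given $u$, solve
$$-(L\varphi)_j=\bigl(\sigma-M(H_j)\bigr)\cdot DM(H_j)^{-1}u_j.$$
Integration by parts gives $J\varphi=u$, and so
\begin{equation}\label{rayleigh}
(\cL\varphi,\varphi)=-Q_H(u),\qquad(\varphi,\varphi)\le C\|u\|^2 .
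\end{equation}

We claim that for every $\eta'>0$ there is $\kappa>0$ such that, on every admissible graph and for every $z$ with $|z_j|\le1$,
\begin{equation}\label{uniform}
\|z-M(Wz)\|\le\kappa,\quad\|H-Wz\|\le\kappa,\quad\omega(H)<\kappa\quad\Longrightarrow\quad\cG(z)\le\min F+\eta' .
\end{equation}
Otherwise take counterexamples $(W_k,z_k,H_k)$ with $\kappa\to0$. We may assume that $W_k\to W$ in operator norm and that $z_k\to z$ weakly. The limit $W$ is admissible and compact. So $W_kz_k$ and $H_k$ converge strongly to $Wz$, and then $z_k\to z=M(Wz)$ strongly.

Suppose that $Q_{Wz}(u)<0$ for some $u$. The forms $Q_{H_k}(u)$ converge to this value, and they do not increase when $u$ is averaged over the steps of $W_k$. By \eqref{rayleigh}, $\omega(H_k)$ then stays above a positive constant, which is a contradiction. So $z$ is stable, and \eqref{static} gives $\cG_k(z_k)\to F(z)=\min F\le\min F_k+o(1)$. This proves \eqref{uniform}.\\

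\textbf{Step 5: A Smooth Shadow of the System.}
We say that an event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-k})$ for every $k$. Polynomially many such events may be intersected. By Kolmogorov's criterion, the random functions of time that appear below are, with overwhelming probability, H\"older continuous with constants polynomial in $n$. Using a grid of mesh $n^{-C}$, we may therefore prove estimates at fixed times and use them at all times up to $(\log n)^2$.

Let $p_j(t)$ solve $\partial_tp_j=L_{h_j(t)}^*p_j$, with the actual random field $h_j(t)$ and with $p_j(0)=\delta_{\theta_j(0)}$. Put $m_j=p_j[\sigma]$. We claim that there is $c_1>0$ with the following property. For deterministic functions $g_j$ with $\|g_j\|_{C^1}\le C$, with overwhelming probability,
\begin{equation}\label{shadow}
\Bigl|\frac1n\sum_j\bigl(g_j(\theta_j(t))-p_j(t)[g_j]\bigr)\Bigr|\le n^{-c_1}\qquad\text{for all }t\le(\log n)^2 .
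\end{equation}
In particular, $\|h-Wm\|_\infty\le n^{-c_1}$.

We use the classical coupling \cite{sznitman} on a short window. Fix $t$, put $t_0=\max(0,t-\frac1{12}\log n)$, and condition on the past up to $t_0$. Let $\bar\theta_j$ start from $\theta_j(t_0)$ and be driven by $B_j$ and by the deterministic field $\bar h=W\,\mathbb E\,\sigma(\bar\theta)$. The $\bar\theta_j$ are independent. So Hoeffding's inequality gives $\|W\sigma(\bar\theta)-\bar h\|_\infty\le n^{-1/3}$ on $[t_0,t]$, and the same bound for the fluctuation of $\frac1n\sum g_j(\bar\theta_j(t))$. By Gronwall's lemma,
$$\|\theta-\bar\theta\|_\infty+\|h-\bar h\|_\infty\le Ce^{2(t-t_0)}n^{-1/3}\le Cn^{-1/6}\qquad\text{on }[t_0,t].$$
By \eqref{forget}, the law of $\bar\theta_j(t)$ is within $Cn^{-c}$ of $p_j(t)$ in total variation. This proves \eqref{shadow}.

The same coupling gives the lower bound mentioned in the introduction. For independent uniform initial phases we have $\bar h=0$, so $\frac1n\sum\sigma_j$ is still $o(1)$ at time $\frac1{12}\log n$.\\

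\textbf{Step 6: The Shadow Travels a Short Distance.}
Put $v_j=(Wm)_j\cdot\tau-T\partial\log p_j$, and define
$$\cF=\frac Tn\sum_jp_j[\log p_j]-\frac12\langle m,Wm\rangle,\qquad D^2=\frac1n\sum_jp_j[v_j^2].$$
Then $\cF\ge F(m)\ge-1/2$. At time $1$ the densities are bounded, so $\cF(1)\le C$. We have $\partial_tp_j=-\partial\bigl(p_j(v_j+(h-Wm)_j\cdot\tau)\bigr)$. On the event \eqref{shadow}, this gives
\begin{equation}\label{descent}
\frac{d\cF}{dt}\le-\frac{D^2}2+n^{-2c_1},\qquad\Bigl\|\frac d{dt}Wm\Bigr\|_\infty\le D+n^{-c_1}.
\end{equation}
The difference $\cF-\cG(m)$ is $T$ times the average relative entropy of $p_j$ with respect to $\rho_{(Wm)_j}$. The logarithmic Sobolev and Pinsker inequalities therefore give
\begin{equation}\label{near}
0\le\cF-\cG(m)\le CD^2,\qquad\|m-M(Wm)\|\le CD .
\end{equation}

We claim that for every $\delta>0$ and every $1\le t_*\le(\log n)^2$,
\begin{equation}\label{length}
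\int_1^{t_*}D\,dt\le C_\delta\,t_*^{\delta}.
\end{equation}
As in Kurdyka's bound on the length of gradient curves \cite{kurdyka}, the reason is that there are few almost critical values. To count them, we reduce to a bounded number of variables.

Let $\Pi$ be the spectral projection of $W$, acting on $\mathbb R^2$-valued vectors, onto the eigenvalues of modulus greater than $T$. Its rank is at most $2T^{-2}$. For $y$ in the unit ball of its range, the equation
$$y'=(1-\Pi)M\bigl(W(y+y')\bigr)$$
is a $\frac12$-contraction in $y'\in\ker\Pi$. Let $y'(y)$ be its solution, and put $g(y)=\cG(y+y'(y))$. Since $W$ maps $L^2$ to $L^\infty$ with norm at most $1$, the derivatives of every order of $z\mapsto M(Wz)$ and of $\cG$ are bounded on bounded sets, independently of the graph. Hence $\|g\|_{C^k}\le C_k$ for every $k$.

Suppose that $D\le v\le1$, and put $y=\Pi m$. By \eqref{near} and the contraction property, $\|m-y-y'(y)\|\le Cv$. Since $\nabla\cG(z)=W(z-M(Wz))$, it follows that $|\nabla g(y)|\le Cv$ and $|\cF-g(y)|\le Cv$. By Yomdin's theorem with $k$ large, the values taken by $\cF$ while $D\le v$ lie in $C_\delta v^{-\delta}$ intervals of length $v$.

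For $v\ge1/t_*$ the same is true of $\cF-tn^{-2c_1}$. This function is nonincreasing, with derivative at most $-D^2/2$. Therefore
$$\int_{\{v/2<D\le v\}}D\,dt\le\frac2v\int_{\{D\le v\}}D^2\,dt\le C_\delta v^{-\delta}.$$
Sum over the dyadic $v\in[1/t_*,1]$. The times with $D\le1/t_*$ contribute at most $1$, and those with $D>1$ contribute at most $\int D^2\le C$. This proves \eqref{length}.\\

\textbf{Step 7: Leaving an Unstable State.}
Let $H$ be deterministic with $\omega(H)\ge\kappa$, and put $t_1=(2/\kappa)\log n$. Call a trajectory \emph{stuck} on a time interval if $\|h(t)-H\|_\infty\le\varepsilon$ throughout it. We claim that for some $\varepsilon=\varepsilon(\kappa)>0$, all large $n$ and every initial state,
\begin{equation}\label{escape}
\mathbb P\bigl(\theta\text{ is stuck on }[0,2t_1]\bigr)\le2/3 .
\end{equation}
We compare two nearby solutions and show that they cannot both be stuck. This idea is taken from Jin, Ge, Netrapalli, Kakade \& Jordan \cite{jin}. Their argument needs an almost constant Hessian, which is not available here because individual oscillators keep traveling around the circle. We use the operator $\cL$ instead, together with an $L^1$-distance. In this step, constants may depend on $\kappa$ but not on $\varepsilon$.

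\textit{Splitting the spectrum.} Since $\cL\le J^*WJ$, at most $8/\kappa^2$ eigenvalues of $\cL$ exceed $\kappa/2$. So there are $\gamma=\gamma(\kappa)\in(0,\kappa/4)$ and $b\in(\kappa/2,\kappa)$ such that $b$ is at distance at least $\gamma$ from the spectrum. Let $\varphi^1,\dots,\varphi^\ell$ be orthonormal eigenfunctions for the eigenvalues $\omega(H)=\omega_1\ge\dots\ge\omega_\ell$ above $b$.

Put $|\varphi|_*=\max_j\|\varphi_j'\|_{C^1}$, and note that $|J^*WJ\varphi|_*\le C(\varphi,\varphi)^{1/2}$. The identity $\varphi^k=(\omega_k-L)^{-1}J^*WJ\varphi^k$ gives $|\varphi^k|_*\le C$. If $\psi$ is orthogonal to all the $\varphi^k$, then Duhamel's formula around $e^{tL}$ gives
$$|e^{t\cL}\psi|_*\le Ce^{(b-\gamma)t}|\psi|_* .$$
We apply this to the $2n$ tuples $\psi$ obtained from $(a_{ij}\cos)_j$ and $(a_{ij}\sin)_j$, $1\le i\le n$, by removing their components along the $\varphi^k$. By \emph{test functions} we mean the $\varphi^k$ and the tuples $e^{-(b-\gamma)t}e^{t\cL}\psi$ with $0\le t\le t_1$. All of them satisfy $|\varphi|_*\le C$.

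\textit{The second solution.} Shift time so that the interval is $[-t_1,t_1]$. Let $\tilde\theta$ agree with $\theta$ up to time $0$. After that it is driven by the same Brownian motions, with the additional drift $\beta\,(\varphi^1_j)'(\tilde\theta_j)$, where $\beta=n^{-2/3}$. By Girsanov's formula, the relative entropy of the two laws is at most $Cn\beta^2t_1=o(1)$. So the two solutions are stuck with the same probability, up to $o(1)$. To prove \eqref{escape} it suffices to show that, with overwhelming probability, they are not both stuck. Suppose that they are.

Lift the phases to $\mathbb R$, let $\tilde h$ be the local fields of $\tilde\theta$, and put
$$X_t(\varphi)=\frac1n\sum_j\bigl(\varphi_j(\tilde\theta_j)-\varphi_j(\theta_j)\bigr),\qquad Y_t=\frac1n\sum_j|\tilde\theta_j-\theta_j|,$$
$$Z=\beta+\sup_{0\le t\le t_1}e^{-bt}Y_t .$$
By It\^o's formula, the drift of $X_t(\varphi)$ is
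\begin{align*}
X_t(L\varphi)&+\frac1n\sum_j(\tilde h_j-H_j)\cdot\bigl((\tau\varphi_j')(\tilde\theta_j)-(\tau\varphi'_j)(\theta_j)\bigr)\\
&+\bigl\langle\sigma(\tilde\theta)-\sigma(\theta),W\bigl((\tau\varphi')(\theta)\bigr)\bigr\rangle+\frac\beta n\sum_j\bigl((\varphi_j^1)'\varphi_j'\bigr)(\tilde\theta_j).
\end{align*}
Let $\varphi$ be a test function. The second term is $O(\varepsilon Y_t)$. For the third, start the shadow of $\theta$ at time $-t_1$. By \eqref{forget}, it is within $C\varepsilon$ of $\rho_j$ for $t\ge0$. So \eqref{shadow} gives $\|W((\tau\varphi')(\theta))-WJ\varphi\|_\infty\le C\varepsilon$, and the third term equals $X_t(J^*WJ\varphi)+O(\varepsilon Y_t)$. Thus
\begin{equation}\label{linear}
dX_t(\varphi)=X_t(\cL\varphi)\,dt+O(\varepsilon Y_t+\beta)\,dt+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le\frac{CY_t}n\,dt .
\end{equation}
The bound on the quadratic variation holds because $\varphi_j'$ is both bounded and Lipschitz. For $\varphi=\varphi^1$, the same use of \eqref{shadow} shows that the fourth term of the drift is $\beta(1+O(\varepsilon+Y_t))$.

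The martingales are negligible. Apply the exponential martingale inequality on dyadic ranges of the quadratic variation $V$. With overwhelming probability, each stochastic integral used below is at most $(\log n)(V+n^{-10})^{1/2}$. In each case $V\le Ce^{2bt}Z/n$. Since $Z\ge n^{-2/3}$, the integral is at most $\varepsilon e^{bt}Z$ for large $n$.

\textit{The two solutions stay close.} For $\varphi^k$, we integrate \eqref{linear} backward from $t_1$ against $e^{-\omega_k(s-t)}$, using $|X_{t_1}(\varphi^k)|\le C$ and $e^{-bt_1}\le1/n$. For $\psi$, we integrate $dX_s(e^{(t-s)\cL}\psi)$ forward from $X_0=0$. Because of the gap $\gamma$, both computations give
$$|X_t(\varphi^k)|+|X_t(\psi)|\le Ce^{bt}(\beta+\varepsilon Z).$$
The coordinates of $\tilde h_i-h_i$ are bounded combinations of these quantities. Hence
\begin{equation}\label{fields}
\|\tilde h(t)-h(t)\|_\infty\le Ce^{bt}(\beta+\varepsilon Z).
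\end{equation}

It remains to bound $Y_t$. Gronwall's lemma would lose a factor $e^{Ct}$, because an oscillator opposite to its field amplifies differences. We avoid this loss by changing coordinates. Let $S_j:\mathbb R\to\mathbb R$ be a primitive of $1/\rho_j$. It is bi-Lipschitz, its derivative is smooth and periodic, and $L_{H_j}S_j=0$. So $\xi_j=S_j(\tilde\theta_j)-S_j(\theta_j)$ satisfies
$$d\xi_j=O\bigl(\varepsilon|\xi_j|+|\tilde h_j-h_j|+\beta\bigr)\,dt+O\bigl(\min(|\xi_j|,1)\bigr)\,dB_j .$$
Its diffusion coefficient is $O(|\xi_j|)$, so it has no local time at $0$. Applying Tanaka's formula, averaging over $j$ and using \eqref{fields}, we obtain $Y_t\le Ce^{bt}(\beta+\varepsilon Z)$. Thus $Z\le C\beta+C\varepsilon Z$. For small $\varepsilon$ this gives $Z\le C\beta$.

\textit{The contradiction.} Integrate the equation for $e^{-\omega_1t}X_t(\varphi^1)$ over $[0,t_1]$. Since $b+\gamma\le\omega_1\le1$,
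$$\frac Cn\ge e^{-\omega_1t_1}X_{t_1}(\varphi^1)\ge\frac\beta2-C\varepsilon Z\ge\frac\beta2-C\varepsilon\beta .$$
This is false for small $\varepsilon$ and large $n$, which proves \eqref{escape}.\\

\textbf{Step 8: Below the Critical Connectivity.}
We prove (3), and may assume $2/3\le\mu<\mu_c$. By O'Keeffe's construction \cite{ok1} (see also \cite[\S3]{huang}), some graph of connectivity at least $\mu$ has a nonconstant local maximum $\sigma^*$ of $f$ whose Hessian is definite modulo rotations. Replace its vertices by cliques of equal size, and its edges by complete bipartite graphs. The resulting graphs have connectivity at least $\mu$, and they all have the same step kernel.

Proposition \ref{p2} applies to this kernel with $r=1$. Indeed, $\lambda>0$ by the definiteness of the Hessian. On step functions $q$ is a positive multiple of the Hessian of $-f$, and on their orthogonal complement it is $\int\lambda a^2$.

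Choose $\varepsilon$ and $\eta$ so small that $d\le2\varepsilon$ implies $|\frac1n\sum\sigma_j|\le1-2\eta$. For $T<\eta/3$, such configurations are not $\eta$-synchronized. There is $\Delta>0$ such that $E\ge E(\sigma^*)+2\Delta$ on the shell $\{\varepsilon\le d\le2\varepsilon\}$. On a small cube $K$ around $\sigma^*$, of side length independent of $n$, we have $d<\varepsilon$ and $E\le E(\sigma^*)+\Delta$. The invariant measure $\pi$ of \eqref{sde} is proportional to $e^{-nE/T}$. So for small $T$,
$$\pi(\text{shell})\le C^ne^{-n\Delta/T}\pi(K)\le e^{-n}\pi(K),$$
where $C$ depends only on the side length of $K$.

Start the system from $\pi$ conditioned on $K$. At each fixed time it lies in the shell with probability at most $e^{-n}$. The probability that some phase moves by $\varepsilon/2$ during a given interval of length $1/n$ is also exponentially small. A union bound over the times $k/n\le e^{cn}$ shows that the shell is not crossed before time $e^{cn}$, except with probability $e^{-cn}$. The same then holds for some deterministic initial state in $K$.\\

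\textbf{Conclusion.}
We now prove (1) and (2), assuming as we may that $\eta<1$. By Proposition \ref{p1} there is $\eta'>0$ such that $F(z)\le\min F+2\eta'$ implies $\|z-r^*e\|\le\eta/2$ for some unit vector $e$. Take $\kappa$ from \eqref{uniform}, and $\varepsilon$ and $t_1$ from Step 7. Put $t_*=(\log n)^{1+\eta}$. The interval $[1,t_*]$ contains $k\ge c(\log n)^\eta$ consecutive blocks of length $2t_1$.

Call a block \emph{bad} if the field $H$ at its start has $\omega(H)\ge\kappa$ and $h$ stays within $\varepsilon$ of $H$ throughout the block. By \eqref{escape} and the Markov property, each block is bad with conditional probability at most $2/3$, given the past. By Azuma's inequality, with probability $1-o(1)$ at least $k/4$ blocks are not bad. On the other hand, \eqref{length} with $\delta=\eta/4$ gives $\int_1^{t_*}D\,dt=o(k)$. So there is a block that is not bad and on which $\int D\,dt=o(1)$.

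By \eqref{shadow} and \eqref{descent}, $h$ moves by only $o(1)$ on this block. As the block is not bad, its initial field must satisfy $\omega(H)<\kappa$. Choose a time in the block at which $D=o(1)$. By \eqref{near}, the hypotheses of \eqref{uniform} hold there with $z=m$. So $\cF\le\min F+\eta'+o(1)$ at that time, and \eqref{descent} gives
$$F(m(t_*))\le\cF(t_*)\le\min F+2\eta' .$$
Hence $\|m(t_*)-r^*e\|\le\eta/2$, and \eqref{shadow} shows that $\theta(t_*)$ is $\eta$-synchronized. All estimates were uniform in the graph and in the initial state. For $t>t_*$, apply the result to the process started at time $t-t_*$.
\end{proof}

\end{document}
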